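# Tiered Pricing with Positive Network Externality: A Constant Revenue Guarantee for Independent Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider of devices and social services loses twice when a price turns a user away: it forgoes a sale, and its goods become less valuable to everyone else. This paper compares simple pricing with the best of all menus in such a market. There are $n$ goods, access may be fractional, and users have additive valuations whose private components are independent across goods. Each valuation may depend in an arbitrary nondecreasing way on the demands for all goods, and menus are evaluated at the provider's preferred equilibrium. We prove that one chain of nested packages, starting with a free tier, earns a universal constant fraction of the optimal revenue. With $m\le n$ paid tiers the worst-case fraction is $\Theta(m/n)$, and no other format with $m$ prices has a better order. The better of separate and bundled pricing, which is a constant approximation without externality, can lose a factor of order $n$ even when free shares are allowed. Independently purchasable add-on bundles lose $\Theta(\log n)$ in the worst case. Finally, when no good is a prerequisite for another, we allow arbitrary externalities, including congestion. Tiers or a two-part tariff then reproduce any equilibrium demand exactly and keep a constant fraction of its revenue.

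## 1 Introduction

WiFi communities and social fitness applications are valuable because other people use them. Wang, Duan and Zhang [1] asked how a provider should sell a device together with such a service. They compared separate, bundled and hybrid pricing for two goods, mainly with uniform valuations and linear service quality. In their connectivity model, the best bundled and hybrid prices keep every user in the network.

That comparison leaves a first key question: is any simple strategy close to the best of *all* selling mechanisms, whatever the number of services and the shape of the externality? With linear quality, the provider can give away half of every good, retain half of the network value, and price the remainder by classical methods. This fails when quality depends on nearly universal adoption. The provider must then collect revenue by threatening an exclusion that it can rarely afford to carry out, and the affordable frequency differs from good to good.

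A natural response is to offer a free version and successively larger paid versions. This raises a second key question: how many versions are needed, and does it matter that they are nested?

We answer both questions for additive valuations with independent private components. The objective is revenue, and fractional access is allowed. The contributions are as follows.

- *A constant guarantee for tiered pricing:* In Section 3, we show that under every positive externality a tiered menu has an equilibrium with a constant fraction of the optimal revenue. The approximation factor is at most $900$. With $m\le n$ paid tiers it is at most $2600\,n/m$. Services may require a device. We have not optimized the constants.
- *Tight comparisons with other strategies:* In Section 4, we show that the order $n/m$ cannot be improved by any menus with $m$ prices. Separate and bundled pricing can both lose a factor of order $n$. Add-on pricing, which contains both and their random mixtures, has worst-case loss $\Theta(\log n)$.
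- *Externalities of arbitrary sign:* In Section 5, for goods without a device requirement, we match any equilibrium demand exactly with tiers or a two-part tariff, losing a factor of at most $650$ in revenue.

We now place these results among earlier work. Studies of bundling with network externality analyze particular formats and distributions [1]–[3]. The optimal mechanisms in [4], [5] concern one good and one-dimensional types. Without externality, the work of Hart and Nisan [6] and Li and Yao [7] led to the theorem of Babaioff, Immorlica, Lucier and Weinberg [8] that the better of separate and bundled pricing is a constant approximation. Huang [9] recently reduced that constant to $2.645$.

The closest result is that of Chawla and Miller [10], who obtain a constant approximation under *upper* bounds on the probability of allocating each good. Positive externality imposes *lower* bounds, for which we know of no earlier constant guarantee. Giving goods away also helps when they are complements for a single buyer [11], and conditions for exact optimality of nested menus without externality appear in [12], [13]. Our bounds for users with high values adapt the core–tail and favorite-good arguments of [7], [8], [14]. The main new step is Proposition 3.2, which controls the users who pay least.

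## 2 System Model

A monopoly provider sells $n$ goods to a unit mass of users. Good $1$ is a device, and a possibly empty set $J\subseteq\{2,\dots,n\}$ of services requires it. A *package* is a vector $x\in[0,1]^n$ with $x_j\le x_1$ for $j\in J$. Here $x_j$ is a probability of access or a fraction of time. Vector inequalities are coordinatewise.

A user's type is $R=(R_1,\dots,R_n)$, with independent components of arbitrary distribution. The demand $D\in[0,1]^n$ is the average package held. A user who pays $p$ for $x$ has utility
$$v\cdot x-p,\qquad v_j=f_j(R_j,D)\in[0,\infty),$$
where $f_j$ is measurable in $R_j$. The externality is *positive* if every $f_j$ is nondecreasing in $D$. We assume neither continuity nor concavity, and any good's demand may affect any other good's value.

The content sharing model of [1] has $J=\{2\}$, $f_1=R_1$ and $f_2=R_2+\lambda D_2$. Its connectivity model has perfectly correlated valuations and is not covered. Unlike [1], we do not subtract production costs.

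In Stage I, the provider posts a menu of packages and prices, and users may always take $(0,0)$. In Stage II, an *equilibrium* consists of a demand $D$ and optimal choices at $D$ whose average is $D$. Averaging over any random tie-breaking gives functions $x(R),p(R)$ such that
$$v(R)\cdot x(R)-p(R)\ \ge\ \max\{0,\ v(R)\cdot x(R')-p(R')\}\tag{1}$$
for all $R,R'$ in a set of probability one. We call a measurable pair satisfying (1) an *outcome*. Fixing $R$ in (1) shows that payments are bounded below, so the revenue $\mathbb E p$ is defined. Let $\Pi^*$ be its supremum over all menus and equilibria.

A *tiered menu* with $m$ paid tiers consists of packages $x^0\le\dots\le x^m$ at prices $0=p^0\le\dots\le p^m$. Let $\Pi_m$ be the supremum of equilibrium revenue with at most $m$ paid tiers, and let $\Pi_\infty=\sup_m\Pi_m$. The case $m=1$ is bundled pricing with a free version.

For a nonnegative random variable $X$, write $r(X)=\sup_{t>0}t\Pr[X\ge t]$.

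## 3 Tiered Pricing under Positive Network Externality

Fix an equilibrium of an arbitrary menu, with outcome $(x,p)$ and demand $D^*$. Freeze the values at $v_j=f_j(R_j,D^*)$, and put
$$y=\mathbf 1-x,\qquad \varepsilon=\mathbf 1-D^*.$$
Thus $\mathbb E y=\varepsilon$, and $\varepsilon_1\le\varepsilon_j$ for $j\in J$.

A tiered menu is *covering* if users with these frozen values, breaking ties toward higher tiers, generate demand at least $D^*$. Let $T_m$ be the supremum of their payments over covering menus with at most $m$ paid tiers, and let $T_\infty=\sup_m T_m$.

**Lemma 3.1.** Under positive externality, $\Pi_m\ge T_m$.

**Proof:** Post a covering menu. The advantage of a higher tier over a lower one is nondecreasing in $v$. Hence each user's highest optimal tier and payment are nondecreasing in the anticipated demand. The map from anticipated to realized demand is therefore monotone and sends the box $[D^*,\mathbf 1]$ into itself. Tarski's theorem gives a fixed point in this box. At that point every user pays at least as much as at $D^*$. ∎

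### 3.1 Construction of the Tiers

Choose $K\ge1$ such that $2^{-K}$ is at most every positive $\varepsilon_j$. Set $S_0=\emptyset$ and, for $1\le k\le K$,
$$S_k=\{j:\varepsilon_j\ge2^{-k}\},\quad G_k=S_k\setminus S_{k-1},\quad \xi_k=\sum_{j\in G_k}v_j,\quad \alpha_k=2^{-k-2}.$$
We will let at most a fraction $2^{-k}$ of users descend $k$ or more steps from the top tier. Step $k$ can then withhold a constant share of the goods in $G_k$. It can also withhold small shares of goods outside $S_k$, taken from the compact convex budget set
$$W=\Big\{(w^1,\dots,w^K):\ w^k\in\mathbb R_+^n,\ \ w^k_j=0\text{ for }j\in S_k,\ \ \sum_k\alpha_kw^k\le\varepsilon\Big\}.$$
Since $w^k_j>0$ requires $2^{-k}>\varepsilon_j>0$, every $w\in W$ satisfies $\sum_kw^k_j\le4$.

For a sequence $d$, write $d(l,k]=\sum_{l<i\le k}d_i$ and $|d|=d(0,K]$. Define the event
$$E_k(d)=\{\xi(l,k]\le d(l,k]\text{ for all }0\le l<k\}.$$
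A *plan* is a pair $(d,w)\in\mathbb R_+^K\times W$ such that
$$\Pr[E_k(d)]\,\Pr[w^k\cdot v<d_k]\le2^{-k-1}\quad\text{for every }k.\tag{2}$$
The two events in (2) are independent because they involve disjoint sets of goods. Let $\Lambda$ be the supremum of $|d|$ over plans.

**Proposition 3.1.** We have $T_\infty\ge\Lambda/20$, and $T_m\ge m\Lambda/(120n)$ for $1\le m\le n$.

The proof is given in Appendix A. Up to scale, $d_k$ is the discount for descending step $k$. A user who stops there must prefer that tier to every higher one, which explains the event $E_k(d)$.

### 3.2 Comparison with the Optimal Menu

Let $a$ be the essential infimum of $\sum_{j:\varepsilon_j=0}v_j$. The next result bounds the average payment of the lowest-paying sixteenth of users under any menu.

**Proposition 3.2.** For any $\varepsilon\in[0,1]^n$, define $\Lambda$ and $a$ as above. For every outcome with $\mathbb Ey\le\varepsilon$ and every $\gamma>0$, there is a function $\rho(R)\in[0,16]$ with $\mathbb E\rho=1$ and
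$$\mathbb E[\rho p]\le17\Lambda+a+\gamma.$$

The proof is given in Appendix B. It builds a random sequence of increasingly rare users and applies (1) between neighbors. Neighbors at levels $k$ and $k+1$ have identical values for all goods in $S_k$, so the cost of those goods is counted only once. The sequence is also spread over the population, so that the exclusion budget $\varepsilon$ is charged only a constant number of times.

Two further bounds account for payments above this base level. The first allows negative allocations, which arise when we measure packages relative to a reference option.

**Lemma 3.2.** Let $g_j=g_j(R_j)$ be real-valued. Suppose that $z(R)\in\mathbb R^n$ and $\pi(R)\in\mathbb R$ satisfy (1) with $(g,z,\pi)$ in place of $(v,x,p)$. Suppose also that $z_j\le\omega_j$ for constants $\omega_j\ge0$, and that for each $j$ either $g_j\ge0$ almost surely or $z_j\ge0$ almost surely. Then, with $X_j=\omega_jg_j^+$,
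$$\mathbb E\pi^+\le3.5\sum_jr(X_j)+2\,r\Big(\sum_jX_j\Big).$$

**Lemma 3.3.** We have $\max\{a,r(\varepsilon\cdot v)\}\le T_1$, and $\sum_jr(\varepsilon_jv_j)\le9(n/m)T_m$ for $1\le m\le n$.

Both lemmas are proved in Appendix C. We can now answer the first key question.

**Theorem 3.1.** For independent additive valuations and any positive externality,
$$\Pi_\infty\ge\frac{\Pi^*}{900},\qquad \Pi_m\ge\frac{m}{2600\,n}\,\Pi^*\quad(1\le m\le n).$$

**Proof:** By Proposition 3.1 and Lemma 3.1, we may assume $\Lambda<\infty$. Put $P=17\Lambda+a+\gamma$. Average (1) over $R'$ with the density $\rho$ of Proposition 3.2. Since $\mathbb E[\rho y]\le16\varepsilon$, we obtain
$$p+y\cdot v\le P+16\,\varepsilon\cdot v.$$
Thus Lemma 3.2 applies with $g=v$, $\omega=16\varepsilon$, $z=\omega-y$ and $\pi=p-P$. Letting $\gamma\to0$ and using Lemma 3.3 gives
$$\mathbb Ep\le17\Lambda+a+56\sum_jr(\varepsilon_jv_j)+32\,r(\varepsilon\cdot v)\le17\Lambda+537\,\frac nm\,T_m.\tag{3}$$
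By Proposition 3.1, this is at most $2577(n/m)T_m$. Taking $m=n$ in (3) also gives $\mathbb Ep\le877\,T_\infty$. Apply Lemma 3.1 and take the supremum over the original equilibrium. ∎

The guarantee refers to the provider's preferred equilibrium. If prices may depend on demand, the idea of insulating tariffs [15] removes this selection. Every covering menu in the proof has the full package as its top tier. Let the provider offer that tier for free whenever $D\not\ge D^*$. With ties broken upward, every equilibrium then has $D\ge D^*$ and earns at least the menu's frozen-value revenue.

## 4 Comparison with Separate, Bundled and Add-on Pricing

Our examples have $J=\emptyset$ and values $v_j=R_jQ(D)$, where
$$Q(D)=\frac1{\max\{1,\ \max_j(1-D_j)/\varepsilon_j\}}\tag{4}$$
and the $\varepsilon_j>0$ are now parameters of the market. This quality function is continuous and nondecreasing. Every equilibrium satisfies
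$$Q\le1,\qquad Q\,\mathbb Ey\le\varepsilon.\tag{5}$$
Conversely, optimal choices at $Q=1$ form an equilibrium whenever they give $\mathbb Ey\le\varepsilon$.

### 4.1 Separate Pricing and Menus with Few Prices

**Theorem 4.1.** For every $n\ge2$, there is a market of the form (4) with independent two-point types in which:

- $\Pi^*\ge(n-1)/2$;
- every menu with at most $m$ distinct positive prices earns at most $m$;
- separate pricing, with one free share and one paid share of each good, earns at most $1$.

Consequently, under positive externality the worst-case ratio $\Pi_m/\Pi^*$ is $\Theta(m/n)$ for $1\le m\le n$.

**Proof:** Let each $R_j$ be $0$ or $n$ with equal probability, and let $\varepsilon_j=2^{-j}/n$.

For $k=0,\dots,n$, offer a tier of depth $k$ that withholds $(k-j+1)^+/(2n)$ of good $j$ and costs $(n-k)/2$. At $Q=1$, step $k$ saves $1/2$ and loses $1/2$ for each nonzero value among $R_1,\dots,R_k$. With ties broken upward, a user descends at least $k$ steps exactly when these values all vanish. Hence $\mathbb Ey_j=\sum_{k=j}^n2^{-k}/(2n)\le\varepsilon_j$. This is an equilibrium with revenue $\frac12\sum_{k=1}^n(1-2^{-k})\ge(n-1)/2$.

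Next, $X=\varepsilon\cdot R$ is uniform on $\{0,2^{-n},\dots,1-2^{-n}\}$, so $\Pr[X<t]\ge\min\{1,t\}$. In an equilibrium of any menu with at most $m$ positive prices, let $p_1<\dots<p_l$ be those paid with positive probability, and let $p_0=0$. For $i<l$, put $q_i=\Pr[p\le p_i]$. The zero type pays at most zero, so $0<q_i<1$.

Compare any user's choice with the average option chosen by those paying at most $p_i$. By (5), that user pays at most $p_i+X/q_i$. Therefore
$$q_i\ge\Pr[X<q_i(p_{i+1}-p_i)]\ge\min\{1,\ q_i(p_{i+1}-p_i)\}.$$
It follows that $p_{i+1}-p_i\le1$, and revenue is at most $m$.

Finally, a share $s_j$ sold separately at a positive price is refused when $R_j=0$. By (5), $Qs_j/2\le\varepsilon_j$, so its revenue is at most $nQs_j/2\le2^{-j}$. Summing gives the third claim. The last assertion follows from the first two claims and Theorem 3.1. ∎

### 4.2 Add-on Pricing

Under *add-on pricing*, the provider offers a free package and finitely many priced packs $w\in\mathbb R_+^n$. Users may add any subset of the packs, and every resulting vector must be a package. This includes separate pricing, bundled pricing and partitions into bundles. It also includes random assignment of users to finitely many such menus, by scaling each menu's packages and prices by its probability. Let $\Pi_{\rm add}$ be the supremum of its equilibrium revenue.

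**Theorem 4.2.** For $n\ge2$ goods with independent additive valuations and positive externality, the worst-case ratio $\Pi^*/\Pi_{\rm add}$ is $\Theta(\log n)$.

The proof is given in Appendix D. The advantage of nesting is that a user who refuses one upgrade also gives up all later ones. The same share of a good can therefore support several payments, whereas add-on packs must divide it among themselves.

## 5 Generalization to Arbitrary Externalities

With congestion, exceeding the target demand may reduce values, so we must match it exactly. A *two-part tariff* offers a free package and an optional entry fee. The fee buys a further package, together with the right to buy a specified share of each good at a posted price.

**Theorem 5.1.** Let valuations be independent and additive, let $J=\emptyset$, and let the functions $f_j$ depend arbitrarily on $D$. Suppose that some menu has an equilibrium with demand $D^*$ and finite revenue $\Pi$. Then a tiered menu or a two-part tariff has an equilibrium with demand exactly $D^*$ and revenue at least $\Pi/650$.

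The proof is given in Appendix E. Because demand is unchanged, so are service quality and every production cost determined by demand. The guarantee is still for revenue, and we claim no multiplicative bound on revenue minus cost.

## 6 Conclusions

For independent additive valuations with fractional access, positive network externality changes which simple pricing strategies are reliable. Separate and bundled pricing can lose a linear factor, and add-on pricing can lose a logarithmic factor. One chain of nested packages loses only a constant, and a linear number of tiers is both sufficient and, in the worst case, necessary. The best constant, efficient computation of the tiers, and non-additive valuations remain open.

## Appendix A: Proof of Proposition 3.1

Take a plan $(d,w)$ and put $\Delta^k=\mathbf 1_{G_k}+w^k$. Then
$$\sum_k\Delta^k\le5\cdot\mathbf 1,\qquad\sum_k2^{-k}\Delta^k\le5\varepsilon.\tag{6}$$
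Form $\hat\Delta^k$ by adding $\Delta^k_1$ to each coordinate in $J$. Since $\varepsilon_1\le\varepsilon_j$ on $J$, (6) holds for $\hat\Delta$ with $10$ in place of $5$. At depth $k=0,\dots,K$, offer
$$\mathbf 1-\frac1{10}\sum_{i\le k}\hat\Delta^i\quad\text{at price}\quad\frac1{10}\,d(k,K].$$
These are nested packages that respect the device requirement.

A user who chooses depth $k\ge1$ strictly prefers it to every smaller depth. Hence $\sum_{l<i\le k}\Delta^i\cdot v<d(l,k]$ for all $l<k$, which implies both events in (2). Depth $k$ is thus chosen with probability at most $2^{-k-1}$, and depth at least $k$ with probability at most $2^{-k}$.

The expected withheld vector is at most $\frac1{10}\sum_k2^{-k}\hat\Delta^k\le\varepsilon$, so the menu is covering. At least half of the users pay $|d|/10$, which proves $T_\infty\ge\Lambda/20$. Depths with $d_k=0$ are never chosen. After deleting them, the number of paid tiers equals the number of positive $d_k$.

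To reduce this number, cut $\{1,\dots,K\}$ into at most $n+1$ intervals, starting a new interval at each $k$ with $G_k\ne\emptyset$. Call $k$ *late* if the sum of $d$ from the start of its interval through $k$ is at least half of that interval's total. Late indices carry at least half of each total. Consider multipliers $\lambda_k\ge0$, supported on late indices, such that
$$\sum_{k\in I}\lambda_kd_k=\frac12\sum_{k\in I}d_k\ \text{ for each interval }I,\qquad\sum_k\alpha_k\lambda_kw^k\le\varepsilon.$$
There is a solution with all $\lambda_k\le1$. A vertex of this polyhedron has at most $2n+1\le3n$ nonzero entries. At such a vertex, put $d'_k=\lambda_kd_k$ and $w'^k=\lambda_kw^k$.

We check that $(d',w')$ is a plan. If $d'_k=0$, then (2) is trivial. Otherwise $k$ is late and the second event in (2) is unchanged. Whenever $i\le k$ starts an interval, lateness gives $d'(i-1,k]\le d(i-1,k]$. Given $l<k$, let $i$ be the first index in $(l,k]$ with $G_i\ne\emptyset$. On $E_k(d')$,
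$$\xi(l,k]=\xi(i-1,k]\le d'(i-1,k]\le d(l,k].$$
If there is no such $i$, then $\xi(l,k]=0$. Hence $E_k(d')\subseteq E_k(d)$, as required.

Setting entries of $d'$ to zero preserves (2). Keeping the $m$ largest leaves a total of at least $m|d|/(6n)$, and therefore $T_m\ge m|d|/(120n)$. ∎

## Appendix B: Proof of Proposition 3.2

Assume $\Lambda<\infty$. All densities are taken with respect to the population distribution. Let $\mathcal F_k$ be generated by $(R_j)_{j\in S_k}$.

For $X\ge0$ and $0<\delta<1$, define the lower-tail mean
$$L_\delta(X)=\min\{\mathbb E[\phi X]/\delta:\ 0\le\phi\le1,\ \mathbb E\phi=\delta\}.$$
It equals the average of the quantile function of $X$ over $(0,\delta)$. The minimum is attained by a function of $X$, and $\Pr[X<L_\delta(X)]\le\delta$. The map $u\mapsto L_\delta(u\cdot v)$ is concave and positively homogeneous. It is jointly continuous in $(\delta,u)\in[\alpha_K,3/4]\times[0,4]^n$, by dominated convergence of the quantile functions.

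**Step 1: a plan that exhausts its constraints.** Define
$$e_k(d)=\frac1\gamma\int_0^\gamma\Pr[E_k(d+s\mathbf 1)]\,ds,\qquad\delta_k(d)=\min\Big\{\frac34,\frac{\alpha_k}{e_k(d)}\Big\},$$
with $\alpha_k/0=\infty$. Since $E_k(d)$ increases with $d$,
$$\Pr[E_k(d)]\le e_k(d)\le\Pr[E_k(d+\gamma\mathbf 1)],\qquad|e_k(d)-e_k(d')|\le\|d-d'\|_\infty/\gamma.$$
In particular, $\delta_k$ is continuous with values in $[\alpha_k,3/4]$.

Fix $M>\Lambda$ and put $M'=M+L_{3/4}(4\sum_jv_j)$. Map $(d,w)\in[0,M']^K\times W$ to the set of pairs $(d',w')$ with
$$d'_k=L_{\delta_k(d)}(w^k\cdot v)+M(4\delta_k(d)-2)^+,\qquad w'\in\arg\max_{u\in W}\sum_kL_{\delta_k(d)}(u^k\cdot v).$$
This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(d,w)$. Write $e_k,\delta_k$ for the values there.

If $\delta_k>1/2$, then $e_k<2\alpha_k$ and (2) holds. If $\delta_k\le1/2$, then $\Pr[w^k\cdot v<d_k]\le\delta_k=\alpha_k/e_k$, and (2) holds again. So $(d,w)$ is a plan and $|d|\le\Lambda<M$. This rules out $\delta_k=3/4$. We conclude that
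$$e_k\delta_k=\alpha_k\ \text{ for all }k,\qquad\sum_kL_{\delta_k}(u^k\cdot v)\le\Lambda\ \text{ for all }u\in W.\tag{7}$$

**Step 2: one low-value type for all levels.** We construct a nonnegative $(\mathcal F_k)$-martingale with
$$Z_0=1,\qquad Z_k\le1/e_k,\qquad Z_K>0\ \Rightarrow\ \xi(0,K]\le\Lambda+K\gamma.\tag{8}$$
Put $\tilde d=d+\gamma\mathbf 1$, $s_k=\tilde d(k,K]$, $b_0=1$ and $b_k=1/\Pr[E_k(\tilde d)]\le1/e_k$. Define nondecreasing functions on $\mathbb R$ by
$$\Gamma_K(t)=b_K1_{\{t\ge0\}},\qquad\bar\Gamma_{k-1}(t)=\mathbb E\,\Gamma_k(t-\xi_k),\qquad\Gamma_{k-1}=\min\{b_{k-1},\bar\Gamma_{k-1}\}.$$

We claim that $\Gamma_0(s_0)=1$. Let $k$ be the least index with $\Gamma_k(s_k)=b_k$, which exists because $K$ qualifies. Suppose $k>0$. For $l\le k$, let $A_l$ be the event that $\xi(i,k]\le\tilde d(i,k]$ for all $l\le i<k$. We show by downward induction on $l$ that
$$\Gamma_l(t)\ge b_k\Pr\big[A_l\text{ and }s_k+\xi(l,k]\le t\big]\quad\text{for all }t.\tag{9}$$
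For $l=k$, this follows from monotonicity. For $l<k$, minimality of $k$ gives $\Gamma_l=\bar\Gamma_l$ on $(-\infty,s_l]$. For $t\le s_l$, the induction hypothesis and independence yield (9) with $A_{l+1}$ in place of $A_l$. The one missing inequality, $\xi(l,k]\le s_l-s_k$, is implied by $s_k+\xi(l,k]\le t$. For $t\ge s_l$, the right side of (9) is constant, so monotonicity completes the induction.

Taking $l=0$ and $t=s_0$ gives $\Gamma_0(s_0)\ge b_k\Pr[E_k(\tilde d)]=1=b_0$. This contradicts minimality and proves the claim.

Now put $t_k=s_0-\xi(0,k]$, $Z_0=1$ and
$$Z_k=Z_{k-1}\,\Gamma_k(t_k)/\bar\Gamma_{k-1}(t_{k-1}),$$
with $Z_k=0$ when $Z_{k-1}=0$. Induction gives $Z_k\le\Gamma_k(t_k)\le b_k$, and shows that the denominator is positive whenever it is needed. Since $\xi_k$ is independent of $\mathcal F_{k-1}$, this is a martingale. Finally, $Z_K>0$ forces $t_K\ge0$, which proves (8).

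**Step 3: spreading the levels over the population.** For $k=K,\dots,1$, we define $\psi_k\ge0$ with $\mathbb E[\psi_k\mid\mathcal F_k]=1$ and set $\rho_k=Z_k\psi_k$.

Let $z^K=0$. For $k<K$, let $z^k$ be $\mathbb E[\rho_{k+1}y]$ with its coordinates in $S_k$ set to zero. Let $\phi_k$ be a function of $z^k\cdot v$ attaining $L_{\delta_k}(z^k\cdot v)$. It is independent of $\mathcal F_k$. Put $h_k=\sum_{l>k}\alpha_l\rho_l$. The martingale property gives
$$\mathbb E[h_k\mid\mathcal F_k]=Z_k\sum_{l>k}\alpha_l\le\alpha_k/e_k=\delta_k.$$
Hence $\Pr[h_k>2\mid\mathcal F_k]\le\delta_k/2$, and we may define
$$\psi_k=\frac{\phi_k1_{\{h_k\le2\}}}{\mathbb E[\phi_k1_{\{h_k\le2\}}\mid\mathcal F_k]}\le\frac{2\phi_k}{\delta_k}.\tag{10}$$
By (7) and (8), $\alpha_k\rho_k\le2$. Moreover, $\rho_k$ vanishes where $h_k>2$. Thus $h_{k-1}\le\max\{h_k,4\}$, and so $h_0\le4$. It follows that
$$\sum_k\alpha_kz^k\le2\,\mathbb E[h_0y]\le8\varepsilon.$$
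Therefore $z/8\in W$, and (7) gives
$$\sum_kL_{\delta_k}(z^k\cdot v)\le8\Lambda.\tag{11}$$

**Step 4: summing the incentive constraints.** Let $\ell=p+y\cdot v$ be payment plus withheld value. Condition (1) says that
$$\ell(R)\le\ell(R')+y(R')\cdot(v(R)-v(R')),\qquad\ell(R)\le\sum_jv_j(R).\tag{12}$$
Draw a type $U$ with density $Z_K$. Given $U$, draw $U^1,\dots,U^K$ independently. The type $U^k$ agrees with $U$ on $S_k$, and its other coordinates have conditional density $\psi_k$. By the martingale property, $U^k$ has density $\rho_k$.

Let $U^{K+1}$ agree with $U$ on $S_K$, with its other coordinates drawn from the population conditional on $\sum_{j\notin S_K}v_j\le a+\gamma$. All these types have densities, so (12) applies to them almost surely.

For $j\notin S_K$ we have $\varepsilon_j=0$, and hence $y_j=0$ almost surely. Thus (8) and (12) give
$$\ell(U^K)\le\ell(U^{K+1})\le\Lambda+a+(K+1)\gamma.$$
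For $k<K$, the types $U^k$ and $U^{k+1}$ agree on $S_k$, so
$$\ell(U^k)\le\ell(U^{k+1})+\sum_{j\notin S_k}y_j(U^{k+1})\,v_j(U^k).$$
By (10), $\mathbb E[v_j(U^k)\mid U]\le2\,\mathbb E[\phi_kv_j]/\delta_k$ for $j\notin S_k$. Conditional independence therefore bounds the expectation of the last sum by $2L_{\delta_k}(z^k\cdot v)$. Summing over $k$ and using (11),
$$\mathbb E[\rho_1p]\le\mathbb E\,\ell(U^1)\le17\Lambda+a+(K+1)\gamma.$$
Also $\rho_1\le2/\alpha_1=16$. Since $K$ does not depend on $\gamma$, rescaling $\gamma$ completes the proof. ∎

## Appendix C: Proofs of Lemmas 3.2 and 3.3

Both proofs use a consequence of Cantelli's inequality. If $0\le C\le X$, and $C$ has variance at most $\sigma^2$, then $\Pr[C\ge\mathbb EC-\sigma]\ge1/2$. Hence
$$\mathbb EC\le\sigma+2r(X).\tag{13}$$

**Proof of Lemma 3.2:** Put $\pi_j=\pi-\sum_{i\ne j}z_ig_i$. For almost every fixed $R_{-j}$, the pair $(z_j,\pi_j)$ satisfies (1) for the single value $g_j$. If $\pi_j>0$, then $z_jg_j>0$, so both factors are positive.

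We apply the single-good argument of Myerson [16]. For $t\ge0$, let $V(t)$ be the supremum of $0$ and of $z_jt-\pi_j$ over the options with $\pi_j>0$. This function is convex, has $V(0)=0$, and has slopes in $[0,\omega_j]$. At a type with $\pi_j>0$, its own option attains $V(g_j)$, so
$$\pi_j\le g_jV'_+(g_j)-V(g_j)=\int_{(0,g_j]}t\,dV'_+(t).$$
Taking expectations gives $\mathbb E\pi_j^+\le\omega_jr(g_j^+)=r(X_j)$.

Let $s=\sum_jr(X_j)$, which we may assume finite. Since $z_ig_i\le X_i$, choosing $j$ to maximize $X_j$ gives
$$\pi^+\le\sum_j\pi_j^++\sum_jX_j1_{\{X_j>s,\ X_i\ge X_j\text{ for some }i\ne j\}}+\sum_jX_j1_{\{X_j\le s\}}.$$
If $s=0$, every term vanishes almost surely. Otherwise, the first sum has mean at most $s$. So does the second, because $t\sum_i\Pr[X_i\ge t]\le s$ and $\sum_j\Pr[X_j>s]\le1$. The third has variance at most
$$\sum_j\int_0^s2t\Pr[X_j\ge t]\,dt\le2s^2.$$
By (13), the total mean is at most $(2+\sqrt2)s+2r(\sum_jX_j)$. ∎

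**Proof of Lemma 3.3:** Everyone buys the full package at price $a$ when the free tier is empty. The free tier $\mathbf 1-\varepsilon$, followed by the full package at any price, is also covering. Hence $a\le T_1$ and $B:=r(\varepsilon\cdot v)\le T_1$. In particular, $r(\varepsilon_1v_1)\le T_1$.

Take a set $I$ of at most $m$ goods other than good $1$, and numbers $t_j>0$. Let the free tier withhold $\varepsilon_j$ of each $j\in I$ and nothing else. Restore these shares one at a time in increasing order of $t_j$, and charge $t_j$ for the tier that restores good $j$. This menu is covering. A user with $\varepsilon_jv_j\ge t_j$ chooses that tier or a higher one. With $Y_j=t_j1_{\{\varepsilon_jv_j\ge t_j\}}$, we therefore have $\mu:=\mathbb E\max_jY_j\le T_m$.

The probability that all $Y_i\le2\mu$ is at least $1/2$. Considering the disjoint events on which only one variable exceeds $2\mu$, independence gives $\sum_j\mathbb E[Y_j1_{\{Y_j>2\mu\}}]\le2\mu$.

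Let $\kappa$ be the mean of $\sum_jY_j1_{\{Y_j\le2\mu\}}$. Its variance is at most $2\mu\kappa$, so (13) gives $\kappa\le\mu+\kappa/2+2B$. Hence $\sum_j\mathbb EY_j\le4\mu+4B\le8T_m$.

Optimize the $t_j$, and let $I$ consist of the $\min\{m,n-1\}$ eligible goods with the largest $r(\varepsilon_jv_j)$. This gives $\sum_{j\ge2}r(\varepsilon_jv_j)\le8(n/m)T_m$. Adding good $1$ proves the lemma. ∎

## Appendix D: Proof of Theorem 4.2

**Upper bound.** Use the notation of Section 3, and let users buy a pack when indifferent. Purchases are monotone in values, so Lemma 3.1 also holds for add-on menus. Covering add-on menus earn, or approach, each of $a$, $r(\varepsilon\cdot v)$ and $\sum_{j\ge2}r(\varepsilon_jv_j)$. By the first inequality in (3), it remains to earn $\Omega(\Lambda/\log n)$.

Take a plan and reduce it to at most $3n$ positive entries as in Appendix A. Delete entries smaller than $1/(6n)$ of the new total. The resulting plan $(d,w)$ retains at least a quarter of the original total. For each $d_k>0$, form the pack
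$$w^k+\sum_{i\le k}\frac{d_k}{d(i-1,k]}\,\mathbf 1_{G_i}\quad\text{at price }d_k.$$
Refusing it implies $w^k\cdot v<d_k$. Refusal also implies $E_k(d)$, because the coefficients are nondecreasing in $i$. Its probability is therefore at most $2^{-k-1}$, and the expected sum of refused packs is at most $3\varepsilon$.

The sum of $d_k/d(i-1,k]$ over these $k\ge i$ is at most $1+\ln(6n)$. Thus the packs total at most $5+\ln(6n)$ in each coordinate. Add the device coordinate to each coordinate in $J$, and divide all packs and prices by $10+2\ln(6n)$. Let the free package be $\mathbf 1$ minus the sum of the packs. The menu is feasible and covering, and it earns $\Omega(|d|/\log n)$.

**Lower bound.** Define $C_k=2n^3(1+C_1+\dots+C_{k-1})^n$. Let the $R_j$ be independent, with
$$\Pr[R_j=0]=q_j,\qquad\Pr[R_j=t]=q_jC_{j+t-1}\quad(1\le t\le n-j+1),$$
where $q_j$ normalizes the distribution. Put $F_k=q_1\cdots q_k$ and
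$$\eta_k=\Pr[R_j\le k-j\text{ for all }j\le k].$$
Then $F_k\le\eta_k\le F_kC_k/(2n^3)$. Since $q_kC_k\le1$, we have $\eta_1\le1/4$ and $\eta_{k+1}\le\eta_k/2$. Use the quality function (4) with $\varepsilon_k=2\eta_k$.

Consider tiers that withhold goods $1,\dots,k$ at price $n-k$, for $0\le k\le n$. At $Q=1$, choosing depth $k\ge1$ requires $R_j<k-j+1$ for all $j\le k$, which has probability $\eta_k$. Hence $\mathbb Ey_k\le2\eta_k$. This is an equilibrium, and $\Pi^*\ge n/2$.

Now take any add-on equilibrium. For a pack $w$ with price $P>0$, write $u=Qw$. By feasibility and (5), for every $k$,
$$\sum_{\rm packs}u_k\le1,\qquad\sum_{\rm packs}u_k\Pr[u\cdot R<P]\le2\eta_k.\tag{14}$$
Coordinates with $u_j<P/(2n^2)$ contribute at most $P/2$ to the pack's value. A pack that is ever bought therefore has a largest index $k$ with $u_k\ge P/(2n^2)$. There are two cases.

- Suppose $(k-j+1)u_j<P/2$ for some $j\le k$. The pack is worth less than $P$ whenever $R_j=k-j+1$ and the other types up to $k$ are zero. This event has probability $F_kC_k\ge2n^3\eta_k$. By (14), such packs with index $k$ have $\sum u_k\le n^{-3}$. Their prices, summed over all $k$, total at most $2$.
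- Otherwise $u_j\ge P/(2(k-j+1))$ for every $j\le k$. If $k\ge\sqrt n$, then $\sum_ju_j\ge(P/4)\ln n$, so these prices total at most $4n/\ln n$. If $k<\sqrt n$, then $u_k\ge P/2$, so these prices total at most $2\sqrt n$.

Thus $\Pi_{\rm add}\le2+2\sqrt n+4n/\ln n$, while $\Pi^*\ge n/2$. ∎

## Appendix E: Proof of Theorem 5.1

Freeze values at $D^*$ and put $\varepsilon=\mathbf 1-D^*$. Let $V$ be the supremum of revenue over tiered menus and two-part tariffs with optimal choices that average exactly to $D^*$. All such choices are equilibria. It suffices to prove $\Pi\le647V$, and we may assume $V<\infty$.

We use the following adjustment. Suppose that a menu offers increments $z\ge0$, including zero at no charge, and that the average choice is $\bar z$. If $\bar z\le D^*$ and every offered increment satisfies $z-\bar z\le\varepsilon$, add the free package $D^*-\bar z$ to every option. Choices are unchanged, all packages are feasible, and demand becomes $D^*$.

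Let $H=\{j:\varepsilon_j\le1/2\}$. For $j\in H$, put $\beta_j=0$ and $\omega_j=32\varepsilon_j$. For the other goods we use threshold prices, as in [10]. If $D_j^*>0$, put $\omega_j=1$ and choose $\beta_j\ge0$ with
$$\Pr[v_j>\beta_j]\le D_j^*\le\Pr[v_j\ge\beta_j].$$
If $D_j^*=0$, put $\omega_j=\beta_j=0$. Define
$$g=v-\beta,\qquad X_j=\omega_jg_j^+,\qquad s=\sum_jr(X_j),\qquad B=r\Big(\sum_jX_j\Big).$$
Let $\Lambda_H$ be the value of $\Lambda$ for the goods in $H$ with exclusion vector $2\varepsilon_H$. Each of the following menus admits the adjustment.

- Offer the goods with $\varepsilon_j=0$ together at price $a$. This gives $a\le V$.
- For $j\notin H$ with $D_j^*>0$, offer the share $D_j^*/(2\Pr[v_j\ge\beta_j])$ at unit price $\beta_j$. This gives $\beta\cdot D^*\le2V$.
- Offer each share $\omega_j/32$ separately at price $(\omega_j\beta_j+t_j)/32$, with $t_j>0$. This gives $s\le32V$.
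- Charge $t/32$ for the right to buy these shares at unit prices $\beta_j$. Let entrants take all shares in $H$, and take each other share only if $v_j>\beta_j$. Entry is worth $\sum_jX_j/32$, so $B\le32V$.
- Use the tiers of Appendix A for $H$ and $2\varepsilon_H$, measured as increments above the lowest tier. Since $J=\emptyset$, (6) shows that they withhold at most $1/2$ of each good and at most $\varepsilon_H$ on average. This gives $\Lambda_H\le20V$.

Let $\nu$ be a median of $\sum_{j\notin H}X_j$, so that $\nu\le2B$. Let $A$ be the event that this sum is at most $\nu$, so that $\Pr[A]\ge1/2$. On $A$,
$$\sum_{j\notin H}v_jx_j\le\beta\cdot x+\nu.$$
Apply (1) to types that differ only on $H$, and average over the other coordinates conditional on $A$. This shows that
$$x'=\mathbb E[x_H\mid R_H,A],\qquad p'=\mathbb E\Big[p-\sum_{j\notin H}v_jx_j\ \Big|\ R_H,A\Big]$$
is an outcome for the goods in $H$, with $\mathbb E[\mathbf 1-x']\le2\varepsilon_H$.

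Apply Proposition 3.2 to this outcome. If $H$ is empty, take $\rho=1$, since then $p'\le0$. The density $\rho'=\rho1_A/\Pr[A]$ is at most $32$ and satisfies
$$\mathbb E[\rho'p]\le P:=17\Lambda_H+a+\gamma+\nu+32\,\beta\cdot D^*.$$
Averaging (1) with this density gives
$$v\cdot x-p\ge\sum_{j\in H}(1-\omega_j)v_j-P.$$
Consequently, Lemma 3.2 applies with $z_j=\omega_j-y_j$ on $H$, $z_j=x_j$ elsewhere, and $\pi=p-\beta\cdot x-P$. Letting $\gamma\to0$, we obtain
$$\Pi\le17\Lambda_H+a+33\,\beta\cdot D^*+3.5s+4B\le(340+1+66+112+128)V=647V.\qquad∎$$
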